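\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\fin}{\hfill$\Box$}
\newenvironment{proofof}[1]
  {\par\medskip\noindent{\bf Proof of #1.}\par\nopagebreak\smallskip\noindent\ignorespaces}
  {\fin\par\medskip}

\newcommand{\den}[1]{\llbracket #1 \rrbracket^{I}}
\newcommand{\fden}[1]{\langle\!\langle #1 \rangle\!\rangle^{I}}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\cl}{{\downarrow}}
\newcommand{\inh}{\mathrel{\hat{\in}}}
\newcommand{\forked}[1]{#1^{\mid}}
\newcommand{\Bd}[1]{\mathit{Body}(#1)}
\newcommand{\SM}{\mathit{SM}}
\newcommand{\JM}{\mathit{JM}}
\newcommand{\CSM}{\mathit{CSM}}
\newcommand{\SSM}{\mathit{SSM}}
\newcommand{\sel}{\mathit{sel}}
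\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}

\title{Comparing Forks, Justified Models and Candidate\\
Stable Models without Auxiliary Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Aguado, Cabalar, Mu\~niz, P\'erez and Vidal on disjunction in Answer Set Programming.
The theorem concerns finite propositional disjunctive programs, where constraints and double negation are allowed.
It states that three semantics agree: \emph{Forks}, \emph{Justified Models}, and the \emph{candidate stable models} of Determining Inference, the last being relaxed so that each rule selects its head atom independently.
The original proof translates forks into programs with auxiliary atoms and then eliminates those atoms.
Instead, we compute the fork denotation of a program explicitly, after which all three definitions reduce to one elementary condition.
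The argument uses only the definitions.
We also include short proofs of the accompanying inclusions: the common semantics contains the stable models, in any context, and is contained, in general strictly, in the \emph{Strongly Supported Models}.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Answer Set Programming} (ASP) represents a problem by a logic program and its solutions by the \emph{stable models} of that program \citep{GL88}.
In the absence of disjunction, a stable model can be described in two ways once negation has been evaluated: it is a minimal model of the rules, and it is a model whose atoms can all be derived from them.
For disjunctive heads, the standard semantics \citep{GL91} retains the first description.
The second one leads elsewhere.
Take the program $P_{\eqref{f:run}}$:
\begin{equation}\label{f:run}
r_1:\ a \vee b \hspace{70pt} r_2:\ a \vee c \leftarrow b
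\end{equation}
Its stable models are $\{a\}$ and $\{b,c\}$.
Yet, if each rule may produce any one atom of its head, the non-minimal model $\{a,b\}$ is derivable too: $r_1$ produces $b$, and then $r_2$ produces $a$.

Several proposals accept this model.
Among them are the \emph{strongly supported models} of \citet{DS15}, the \emph{forks} of \citet{forks}, the \emph{candidate stable models} underlying the \emph{determining inference} (DI) semantics of \citet{SE19}, and the \emph{justified models} of \citet{CM24}.
The main result of \citet[Th.~4 and~5]{source} is that, for every finite propositional disjunctive program $P$, possibly with constraints and double negation,
\begin{equation}\label{f:main}
\SM(\forked{P}) \;=\; \JM(P) \;=\; \CSM(P).
\end{equation}
Here $\SM(\forked{P})$ collects the stable models obtained when disjunctions are read as forks, $\JM(P)$ the justified models, and $\CSM(P)$ the candidate stable models when different rules select their head atoms independently.

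Their proof, the only earlier one known to us, treats four inclusions separately.
Most of the work lies in the two that start from a stable model of $\forked{P}$.
Both translate $\forked{P}$ into a disjunctive program with auxiliary atoms, and invoke the main theorem of \citet{polynomial} on the correctness of this translation.
For justified models, they then apply a theorem of \citet{CM24} to get an explanation graph for the translation, forget its auxiliary nodes, and relabel and verify the remaining graph.
For candidate stable models, they run a second argument that transfers minimality between the two alphabets.

We prove \eqref{f:main} with none of these tools.
Given a model $I$, let every rule whose body is true select one true atom from its head.
Call the selection \emph{founded} if no proper subset of $I$ is closed under the resulting rules.
Each of the three semantics says that $I$ has a founded selection.
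For forks, the reason is that the denotation of $\forked{P}$ is \emph{generated} by the families of closed sets, one family per selection.
For justified models, the labelling of an explanation is a right inverse of a founded selection.
For candidate stable models, it is a rewording of the definition.
The saving comes from the first observation.
\citet{source} already use these families as particular members of the denotation, to prove the two inclusions into $\SM(\forked{P})$.
Once we know that they generate it, a selection can be read off any stable model of $\forked{P}$, and no translation is needed.

The paper takes one semantics at a time.
Section~\ref{sec:forks} recalls forks and characterises them by founded selections.
Sections~\ref{sec:JM} and~\ref{sec:DI} do the same for justified models and candidate stable models, which yields \eqref{f:main}.
Section~\ref{sec:SSM} deals with strongly supported models, and Section~\ref{sec:conc} summarises.
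The proofs are in the appendix, whose first three items form the entire proof of \eqref{f:main}.

\section{Background: programs and Forks}\label{sec:forks}

We begin with the logic of \emph{Here-and-There} (HT), the account of stable models given by \emph{Equilibrium Logic} \citep{Pea97}, and the denotational semantics of forks.
The setting is that of \citet{source}.
The last subsection contains the computation on which the comparison rests.

\subsection{Here-and-There and logic programs}

Formulas are built from $\bot$ and a finite alphabet of atoms using $\wedge$, $\vee$ and $\to$.
We abbreviate $\varphi\to\bot$ as $\neg\varphi$ and $\neg\bot$ as $\top$, and may write $\varphi\to\psi$ as $\psi\leftarrow\varphi$.
For a set of atoms $I$, the notation $I\models\varphi$ refers to classical logic.
For $H\subseteq I$, the relation $\tuple{H,I}\models\varphi$ is defined recursively.
It fails for $\bot$, holds for an atom $p$ iff $p\in H$, and treats $\wedge$ and $\vee$ as usual.
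It holds for $\varphi\to\psi$ iff $I\models\varphi\to\psi$ and, in addition, $\tuple{H,I}\models\varphi$ implies $\tuple{H,I}\models\psi$.
Put
\[
\den{\varphi} := \{H\subseteq I : \tuple{H,I}\models\varphi\}.
\]
Then $I$ is a \emph{stable model} of $\varphi$ when $\den{\varphi}=\{I\}$.

An \emph{(extended disjunctive) rule} $r$ has the form
\[
p_1\vee\dots\vee p_m \leftarrow \Bd{r},
\]
where the $p_i$ are atoms and $\Bd{r}$ is a conjunction of literals $q$, $\neg q$ or $\neg\neg q$, with $q$ an atom.
An empty head stands for $\bot$ and an empty body for $\top$.
We write $h(r)$ for $\{p_1,\dots,p_m\}$ and $b^+(r)$ for the set of atoms that are themselves conjuncts of $\Bd{r}$.
Throughout, a \emph{program} is a finite set of such rules carrying distinct labels, and is also read as their conjunction.
Rules with different labels count as different even when their heads and bodies agree, so we identify each rule with its label.
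An unlabelled program may be labelled arbitrarily.

Call $r$ \emph{active} (in $I$) if $I\models\Bd{r}$.
The pair $\tuple{H,I}$ satisfies $\neg q$ iff $q\notin I$, and satisfies $\neg\neg q$ iff $q\in I$.
Hence
\begin{equation}\label{f:body}
\tuple{H,I}\models\Bd{r}
\quad\text{iff}\quad
r \text{ is active and } b^+(r)\subseteq H.
\end{equation}

\subsection{Forks}

\emph{Forks} \citep{forks} add a connective `$\mid$' to the language.
They are the expressions $\bot$, $p$, $(F\mid G)$, $F\wedge G$, $\varphi\vee\psi$ and $\varphi\to F$, where $p$ is an atom, $F,G$ are forks and $\varphi,\psi$ are formulas.

An \emph{$I$-support} is a family $\cH\subseteq 2^I$ that is empty or has $I$ as a member.
Its \emph{complement} $\overline{\cH}$ is empty if $\cH=2^I$, and is $(2^I\setminus\cH)\cup\{I\}$ otherwise.
The \emph{closure} of a set $\Delta$ of $I$-supports is\footnote{The original presentation takes the non-empty supports lying below some member of $\Delta$ in an order $\preceq$. That order has the empty support at the bottom and is reverse inclusion on the others, so the two definitions are the same.}
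\[
\cl\Delta := \{\cK\subseteq 2^I : \emptyset\neq\cH\subseteq\cK \text{ for some } \cH\in\Delta\}.
\]
Lastly, $\cH\inh\Delta$ means that $\cH\in\Delta$, or that $\cH$ and $\Delta$ are both empty.

\begin{definition}[Denotation]\label{def:den}
The \emph{$I$-denotation} of a fork is the set of non-empty $I$-supports given by:
\begin{align*}
\fden{\bot} &:= \emptyset\\
\fden{p} &:= \cl\{\den{p}\}\\
\fden{F\mid G} &:= \fden{F}\cup\fden{G}\\
\fden{F\wedge G} &:= \cl\{\cH\cap\cH' : \cH\in\fden{F},\ \cH'\in\fden{G}\}\\
\fden{\varphi\vee\psi} &:= \cl\{\cH\cup\cH' : \cH\inh\fden{\varphi},\ \cH'\inh\fden{\psi}\}\\
\fden{\varphi\to F} &:=
\begin{cases}
\{2^I\} & \text{if } \den{\varphi}=\emptyset\\
\cl\{\overline{\den{\varphi}}\cup\cH : \cH\in\fden{F}\} & \text{otherwise.}
\end{cases}
\end{align*}
The set $\SM(F)$ of \emph{stable models} of $F$ consists of those $I$ with $\{I\}\in\fden{F}$.\fin
\end{definition}

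Every formula is a fork, and its stable models are the same under both definitions \citep{forks}.
The proof of \eqref{f:main} does not depend on this fact.

\subsection{Forks in rule heads}\label{sec:heads}

Let $\forked{r}$ be the rule $r$ with each `$\vee$' of its head changed to `$\mid$', and let $\forked{P}:=\bigwedge_{r\in P}\forked{r}$, with one conjunct for each labelled rule.
We describe the denotation of $\forked{P}$ by means of the next notion.

\begin{definition}[Founded selection]\label{def:founded}
Let $P$ be a program and $I$ a set of atoms.
A \emph{selection} for $I$ is a map $s$ that assigns to each active rule $r\in P$ an atom $s(r)\in h(r)\cap I$.
Its family of \emph{closed sets} is
\[
\cC_s := \{H\subseteq I : \text{for every active } r,\ b^+(r)\subseteq H \text{ implies } s(r)\in H\}.
\]
The selection is \emph{founded} if $\cC_s=\{I\}$.\fin
\end{definition}

A selection exists exactly when $I\models P$.
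Since $I$ always belongs to $\cC_s$, being founded means:
\begin{equation}\label{f:founded}
\text{for every } H\subsetneq I, \text{ some active rule } r \text{ has } b^+(r)\subseteq H \text{ and } s(r)\notin H.
\end{equation}
Selections are not new: they are the head selection functions of \citet{SE19}, as relaxed by \citet{source}, restricted to the active rules.
Earlier semantics that choose atoms from disjunctive heads include the split programs of \citet{SI94} and the selector stable models of \citet{MR12}.

\begin{example}\label{ex:sel}
Both rules of $P_{\eqref{f:run}}$ are active in $I=\{a,b\}$, and every selection has $s(r_2)=a$.
If $s(r_1)=a$, then $\{a\}$ is closed and $s$ is not founded.
If $s(r_1)=b$, then a closed set must contain $b$, and therefore $a$, so $s$ is founded.\fin
\end{example}

\begin{proposition}\label{prop:fork}
For any program $P$ and set of atoms $I$,
\[
\fden{\forked{P}} = \cl\{\cC_s : s \text{ is a selection for } I\}.
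\]
In particular, $I\in\SM(\forked{P})$ iff $I$ has a founded selection.\fin
\end{proposition}

This can be seen as a counterpart, at a fixed $I$, of the reduction of a fork to the form $\varphi_1\mid\dots\mid\varphi_n$ by the distributive laws of \citet{forks}.
Computing directly from Definition~\ref{def:den} spares us those laws.

The same definition shows that changing disjunctions into forks never loses a stable model, whatever the context.

\begin{theorem}[Cor.~1 of \citealp{source}]\label{th:context}
For any program $P$ and fork $L$, we have $\SM(P)\subseteq\SM(\forked{P})$ and $\SM(P\wedge L)\subseteq\SM(\forked{P}\wedge L)$.\fin
\end{theorem}

\section{Justified Models}\label{sec:JM}

\citet{CM24} explain a model by a graph that records which rule is responsible for each true atom.
No rule may be responsible for two atoms.

\begin{definition}[Explanation/Justified model]\label{def:JM}
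Let $I$ be a classical model of a program $P$.
An \emph{explanation} of $I$ is an acyclic directed graph on the vertex set $I$, together with an injective map $\lambda:I\to P$, such that for each $p\in I$:
the rule $\lambda(p)$ is active, $p\in h(\lambda(p))$, and the immediate predecessors of $p$ are exactly the atoms in $b^+(\lambda(p))$.
The set $\JM(P)$ of \emph{justified models} consists of the models of $P$ that have an explanation.\fin
\end{definition}

\begin{example}
The model $\{a,b\}$ of $P_{\eqref{f:run}}$ is explained by $\lambda(b)=r_1$, $\lambda(a)=r_2$ and the single edge $(b,a)$.
This labelling is the founded selection of Example~\ref{ex:sel} read backwards.\fin
\end{example}

In general, we pass between labellings and selections through the equation $s(\lambda(p))=p$.

\begin{proposition}\label{prop:JM}
For any program $P$, $I\in\JM(P)$ iff $I$ has a founded selection.\fin
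\end{proposition}

The ingredients of the proof have precedents.
\citet{source} match labellings with selections in their Theorem~8, which concerns graphs that may have cycles, and they use acyclicity to rule out proper subsets of $I$ in the first half of their Theorem~4.
Listing the atoms in order of derivation is how \citet[Th.~1]{CM24} explain a stable model.
For normal programs, such orders go back to the well-supported models of \citet{Fages94}.

\section{Determining Inference}\label{sec:DI}

\citet{SE19} remove disjunction by selecting head atoms, and then apply a semantics for non-disjunctive programs (see also the fixpoint treatment by \citealp{KY25}).
We use the relaxed, or \emph{open}, variant to which \eqref{f:main} refers.

\begin{definition}[Candidate stable model]\label{def:CSM}
A \emph{head selection function} for a program $P$ and a set of atoms $I$ assigns to each $r\in P$ an atom $\sel(r)\in h(r)\cap I$, or $\bot$ if there is no such atom.
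The corresponding \emph{reduct} is
\[
P^I_{\sel} := \{\sel(r)\leftarrow\Bd{r} \ :\ r\in P \text{ is active}\}.
\]
The set $\CSM(P)$ of \emph{candidate stable models} consists of the classical models $I$ of $P$ that are stable models of $P^I_{\sel}$ for some $\sel$.\fin
\end{definition}

The original DI semantics differs in two respects: rules with the same head atoms must select the same atom, and only minimal candidates are kept.
Either requirement would break \eqref{f:main}.
For instance, two differently labelled copies of $a\vee b$ have the justified model $\{a,b\}$, which is not minimal and needs the two copies to select differently.

\begin{proposition}\label{prop:CSM}
For any program $P$, $I\in\CSM(P)$ iff $I$ has a founded selection.\fin
\end{proposition}

Propositions~\ref{prop:fork}, \ref{prop:JM} and~\ref{prop:CSM} characterise the three semantics by the same condition.
This proves the main theorem.

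\begin{theorem}[Th.~4 and Th.~5 of \citealp{source}]\label{th:main}
Every finite (labelled) extended disjunctive program $P$ satisfies
$\SM(\forked{P})=\JM(P)=\CSM(P)$,
where $\CSM(P)$ is defined with open head selection functions.\fin
\end{theorem}

\section{Strongly supported models}\label{sec:SSM}

The remaining semantics, due to \citet{DS15}, builds a model in stages and lets a rule contribute several of its head atoms.
We follow the formulation of \citet[Def.~9]{source}.

\begin{definition}[Strongly supported model]\label{def:SSM}
Given a program $P$ and subsets $H_0,H_1,\dots$ of $I$, let $R_0$ be the set of rules of $P$ with empty body, and let
$R_{i+1}:=\{r\in P : \tuple{H_i,I}\models\Bd{r}\}$.
A classical model $I$ of $P$ is \emph{strongly supported}, written $I\in\SSM(P)$, if there is a chain $H_0\subseteq\dots\subseteq H_n=I$ in which each $H_i$ meets $h(r)$ for all $r\in R_i$ and is included in $\bigcup_{r\in R_i}h(r)$.\fin
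\end{definition}

Applying a founded selection repeatedly produces such a chain.

\begin{theorem}[Th.~9 of \citealp{source}]\label{th:SSM}
Every program $P$ satisfies $\CSM(P)\subseteq\SSM(P)$.\fin
\end{theorem}

The inclusion is strict for $P_{\eqref{f:run}}$.
The chain $\{a,b\}\subseteq\{a,b,c\}$ shows that $\{a,b,c\}$ is strongly supported.
Three atoms cannot be mapped injectively to two rules, so this model is not justified and, by Theorem~\ref{th:main}, it is not a candidate stable model.

\section{Conclusions}\label{sec:conc}

For finite extended disjunctive programs and open head selection functions, we have reproved the relations
\[
\SM(P)\ \subseteq\ \SM(\forked{P})=\JM(P)=\CSM(P)\ \subseteq\ \SSM(P)
\]
established by \citet{source}.
Our contribution is the proof of the two equalities.
It fixes one program and one interpretation, and consists of a computation of the fork denotation, an ordering argument on a finite graph, and a reading of the reduct.
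Auxiliary atoms, projective strong equivalence, node forgetting and the earlier theorems on forks and justified models all become unnecessary.
The two inclusions are proved for completeness, by condensed versions of the original arguments.

\appendix
\section{Proofs}

\begin{proofof}{Proposition~\ref{prop:fork}}
Say that a set $\Delta$ of non-empty $I$-supports \emph{generates} a fork $F$ if $\fden{F}=\cl\Delta$.
In the clauses of Definition~\ref{def:den} for $\wedge$ and $\to$, it suffices to let $\cH$ and $\cH'$ range over generators.
Indeed, any other member of a denotation includes a generator, and so yields a larger intersection or union, which $\cl$ adds anyway.

The support $\den{p}=\{H\subseteq I: p\in H\}$ is non-empty iff $p\in I$.
By the clauses for $\bot$, atoms and `$\mid$', the head of $\forked{r}$ is therefore generated by the supports $\den{p}$ with $p\in h(r)\cap I$ (there may be none).
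Now apply \eqref{f:body} and the clause for $\to$.
If $r$ is not active, then $\den{\Bd{r}}=\emptyset$, and $2^I$ alone generates $\forked{r}$.
If $r$ is active, then $I\in\den{\Bd{r}}$, and $\forked{r}$ is generated by the supports
\[
\overline{\den{\Bd{r}}}\cup\den{p}
\;=\;\{H\subseteq I : b^+(r)\subseteq H \text{ implies } p\in H\},
\qquad p\in h(r)\cap I.
\]
The equality holds because $\overline{\cH}$ differs from $2^I\setminus\cH$ at most in the member $I$, which lies in $\den{p}$.

By the clause for $\wedge$, the fork $\forked{P}$ is generated by the intersections of one generator per rule (by $2^I$, if $P$ is empty).
Choosing these generators amounts to choosing a selection $s$, and their intersection is $\cC_s$.
This proves the formula.
It follows that $\{I\}\in\fden{\forked{P}}$ iff $\cC_s=\{I\}$ for some $s$.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:JM}}
{\bf From left to right.}
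Take an explanation of $I$.
As $\lambda$ is injective, we may set $s(\lambda(p)):=p$ for all $p\in I$.
For every other active rule $r$, let $s(r)$ be any atom of $h(r)\cap I$; there is one because $I\models P$.
Then $s$ is a selection.
Let $H\subsetneq I$.
The graph is finite and acyclic, so some $p\in I\setminus H$ has all its immediate predecessors in $H$.
The active rule $r=\lambda(p)$ then has $b^+(r)\subseteq H$ and $s(r)=p\notin H$, which is \eqref{f:founded}.

\smallskip\noindent
{\bf From right to left.}
Let $s$ be a founded selection; in particular $I\models P$.
We list the atoms of $I$ as $p_1,p_2,\dots$ in the following way.
While $H=\{p_1,\dots,p_{k-1}\}$ differs from $I$, condition \eqref{f:founded} supplies an active rule $r_k$ with $b^+(r_k)\subseteq H$ and $s(r_k)\in I\setminus H$, and we put $p_k:=s(r_k)$.
The list exhausts $I$ after $|I|$ steps.
Set $\lambda(p_k):=r_k$, so that $p_k\in h(\lambda(p_k))$, and draw an edge to $p_k$ from each atom of $b^+(r_k)$.
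The map $\lambda$ is injective because $s(\lambda(p))=p$, and the graph is acyclic because every edge increases the index.
So we have an explanation of $I$.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:CSM}}
Both sides imply $I\models P$, so assume this.
The selections are then exactly the restrictions of head selection functions to the active rules.
If $\sel$ restricts to $s$, the reduct $P^I_{\sel}$ consists of the rules $s(r)\leftarrow\Bd{r}$ with $r$ active.
These hold classically in $I$, so \eqref{f:body} gives $\den{P^I_{\sel}}=\cC_s$.
Thus $I$ is a stable model of $P^I_{\sel}$ iff $s$ is founded.
\end{proofof}

Theorem~\ref{th:main} is now proved.
It remains to prove the two inclusions.

\begin{proofof}{Theorem~\ref{th:context}}
By Definition~\ref{def:den}, every denotation is closed under taking larger supports.
Any $\cK\in\fden{\varphi\vee\psi}$ includes a non-empty union $\cH\cup\cH'$ with $\cH\inh\fden{\varphi}$ and $\cH'\inh\fden{\psi}$.
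One of the two, say $\cH$, is non-empty.
Then $\cH\in\fden{\varphi}$, and so $\cK\in\fden{\varphi}$.
This shows that $\fden{\varphi\vee\psi}\subseteq\fden{\varphi\mid\psi}$.

Change the disjunctions of $P$ into forks one at a time, outermost first.
Each changed occurrence lies only under `$\mid$', under $\wedge$ and in the consequent of $\to$, and the corresponding clauses are monotone in those arguments.
Hence $\fden{P}\subseteq\fden{\forked{P}}$ and $\fden{P\wedge L}\subseteq\fden{\forked{P}\wedge L}$ for every $I$.
Apply these inclusions to the support $\{I\}$.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:SSM}}
Let $I\in\CSM(P)$ and, by Proposition~\ref{prop:CSM}, take a founded selection $s$.
With $R_i$ as in Definition~\ref{def:SSM}, define recursively $H_i:=\{s(r): r\in R_i\}\subseteq I$; the rules in $R_i$ are active by \eqref{f:body}.
By construction, $H_i$ meets the head of each rule in $R_i$ and contains only atoms from those heads.
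We have $R_0\subseteq R_1$.
Also, $R_i\subseteq R_{i+1}$ implies $H_i\subseteq H_{i+1}$, which implies $R_{i+1}\subseteq R_{i+2}$ by \eqref{f:body}.
So the $H_i$ form a chain, and $H_n=H_{n+1}$ for some $n$.
By \eqref{f:body} again, this equality gives $H_n\in\cC_s$, and therefore $H_n=I$.
\end{proofof}

\end{document}
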